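# Riemannian statistics meets computational complexity: curvature thresholds for Gaussian distributions of high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory provides the normalising factor of a Riemannian Gaussian distribution of large $N\times N$ covariance matrices, as long as this distribution is isotropic. The present paper treats the general distribution, whose dispersion is an operator $\Sigma$ on the tangent space. Its normalising factor undergoes a computational phase transition, located by the Ricci curvature $-\kappa$. If $\kappa\Sigma\preceq3$, it can be computed to any relative accuracy in randomised polynomial time. If $3$ is replaced by any larger constant, it is NP-hard to approximate even within a factor $e^{cN^2}$. Sampling has the same threshold. Hardness already occurs when the eigenvalues of $\Sigma$ differ by $O(1/N)$, beyond an explicit curve derived from the free energy of the log-normal ensemble. At fixed dispersion, this gives a second sharp threshold, where the spectrum of $\kappa\Sigma$ has width $3/2$. Both constants are the same for real, complex and quaternion covariance matrices, and for the Siegel domains which describe block-Toeplitz covariance matrices.

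## I. Introduction

The present paper asks which Riemannian Gaussian distributions of high-dimensional covariance matrices can be normalised, or sampled, by an efficient algorithm.

These distributions were defined by Pennec [1], with an arbitrary dispersion operator $\Sigma$. Most later work concerns the isotropic case $\Sigma=\sigma^2$ [2]. Said, Heuveline and Mostajeran [3] identified the normalising factor as the main obstacle to applications in high dimension. For the isotropic case, they addressed it through an equivalence with log-normal matrix ensembles, also found by Santilli and Tierz [4].

That equivalence rests on invariance under conjugation, which is lost as soon as the data vary more in some directions than in others. For general $\Sigma$, there is a small-dispersion expansion [1], but neither a polynomial-time algorithm nor a hardness result appears to be known. The difficulty has been a stated reason for turning to wrapped distributions [5], [6].

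It is shown here that the difficulty is intrinsic, and begins at a precise place. For real matrices, the normalising factor can be computed in polynomial time when all eigenvalues of $\Sigma$ are at most $12/N$. With any constant larger than $12$, even the free energy (its logarithm divided by $N^2$) is NP-hard to approximate. If instead the eigenvalues lie between $\sigma^2$ and $\sigma^2+w/N$, with $\sigma$ fixed, the free energy can be computed for $w\le6$ and is NP-hard for $w>6$.

The closest earlier result concerns the Ising model. That model is tractable when the spectrum of its interaction matrix has width less than $1$ [7], [8]. Galanis, Kalavasis and Kandiros [9], confirming a conjecture of Kunisky, proved it NP-hard when the width exceeds $1$. The splitting of a Gaussian into a scalar part and a remainder, used below, is borrowed from [7]. The reduction in [9] couples many copies of an explicit two-phase gadget. Here there is a single random matrix, whose phases are not explicitly known, and the reduction is designed to work without identifying them.

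Section II fixes notation and Section III states the main results. Section IV draws their consequences for learning, and Section V extends them to block-Toeplitz matrices. All proofs are in the Appendix.

## II. Notation and background

Let $\mathcal P_N^\beta$ be the space of real ($\beta=1$), complex ($\beta=2$) or quaternion ($\beta=4$) covariance matrices, with the affine-invariant metric. It is convenient to restrict to matrices of unit determinant.

The tangent space $\mathfrak p$ at the identity then consists of traceless self-adjoint matrices. It has scalar product $\langle u,v\rangle=\Re\,\mathrm{tr}(uv)$, norm $|v|$, and dimension $d\sim\beta N^2/2$. The group $K=SO(N)$, $SU(N)$ or $Sp(N)$ acts irreducibly on $\mathfrak p$ by $U\cdot v=UvU^\dagger$. The decreasing eigenvalues of $v$ form a vector $r=r(v)$ in the Weyl chamber $\mathcal W$. The positive roots are $\alpha(r)=(r_i-r_j)/2$ for $i<j$, with multiplicities $m_\alpha=\beta$.

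Given a centre $\bar Y$ and a positive-definite operator $\Sigma$ on $\mathfrak p$, the Riemannian Gaussian density, with respect to Riemannian volume, is

$$p(Y|\bar Y,\Sigma)=Z(\Sigma)^{-1}\exp\left[-\tfrac12\langle v,\Sigma^{-1}v\rangle\right],\qquad v=\log(\bar Y^{-1/2}Y\bar Y^{-1/2}).\tag{1}$$

In the coordinate $v$, the volume is $J(v)\,dv$, where [5]

$$J(v)=\prod_\alpha\left(\frac{\sinh\alpha(r)}{\alpha(r)}\right)^{m_\alpha}.$$

Therefore, if $G$ is a standard Gaussian vector in $\mathfrak p$,

$$Z(\Sigma)=\det(2\pi\Sigma)^{1/2}F(\Sigma),\qquad F(\Sigma)=\mathbb E\,J(\Sigma^{1/2}G).\tag{2}$$

On the whole of $\mathcal P_N^\beta$, the function $J$ ignores the trace, so $F$ depends only on the compression of $\Sigma$ to $\mathfrak p$. Compression preserves spectral bounds, so fixing the determinant loses nothing.

Define $\kappa$ and the vector $\varrho\in\mathcal W$ by

$$\sum_\alpha m_\alpha\alpha(r)^2=\kappa|r|^2,\qquad \sum_\alpha m_\alpha\alpha(r)=\langle\varrho,r\rangle .$$

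The Ricci curvature is $-\kappa$, and

$$\kappa=\frac{\beta N}{4},\qquad\varrho_i=\frac\beta2(N+1-2i),\qquad\frac{|\varrho|^2}{\kappa d}\longrightarrow\frac23.\tag{3}$$

Scalars are identified with multiples of the identity. In the isotropic case $\Sigma=s=\sigma^2$, polar coordinates give

$$F(s)=\frac{\int_{\mathcal W}e^{-|r|^2/2s}\prod_\alpha\sinh^{m_\alpha}\alpha(r)\,dr}{\int_{\mathcal W}e^{-|r|^2/2s}\prod_\alpha\alpha(r)^{m_\alpha}\,dr}.\tag{4}$$

Algorithms are randomised and succeed with probability at least $3/4$. Their cost counts arithmetic operations and evaluations of elementary functions and eigenvalues. Sampling error is measured in total variation. Hardness refers to polynomial-time Turing reductions, with $\Sigma$ given by rational numbers.

The following form of the theorem on log-concave integration will be used [10].

**(LC)** Let $f$ be a log-concave function on $\mathbb R^n$ whose values can be computed. Suppose $f(x)\le e^{R-|x|}$ everywhere, and $f\ge e^{-R}$ on a given ball of radius $1/R$. Then $\int f$ can be computed with relative error $\varepsilon$, and $f/\int f$ can be sampled with error $\varepsilon$, in time polynomial in $n$, $R$ and $1/\varepsilon$.

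## III. Main results

The first threshold concerns the largest eigenvalue of $\Sigma$.

**Proposition 1.**

*(a) If $\kappa\Sigma\preceq3$, then $Z(\Sigma)$ can be computed with relative error $\varepsilon$, and (1) can be sampled with error $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$.*

*(b) For each $b>3$ there is $c>0$ such that it is NP-hard to approximate $\log Z(\Sigma)$ within $cN^2$ on the class $\kappa\Sigma\preceq b$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples (1) with error $c$ on this class.*

Part (b) is a special case of a stronger statement, which involves the isotropic free energy. Set

$$\lambda(s)=\frac2d\,\partial_s\log F(s),\qquad \ell(\tau)=\frac13+2\int_0^1x(1-x)\left(\coth\tau x-\frac1{\tau x}\right)dx.$$

The function $\ell$ increases strictly from $\ell(0)=1/3$ to $\ell(\infty)=2/3$.

**Proposition 2.** *If $N\to\infty$ and $\kappa s\to\tau\in(0,\infty]$, then $\lambda(s)/\kappa\to\ell(\tau)$. For finite $\tau$,*

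$$\frac2d\log F(s)\longrightarrow\int_0^\tau\ell=\frac{2\tau}3-\log2\tau+\frac32-\frac{\pi^2}{6\tau}+\frac{\mathrm{Li}_3(1)-\mathrm{Li}_3(e^{-2\tau})}{2\tau^2}.\tag{5}$$

Formula (5) is the known trilogarithm limit [3], [4], in the normalisation (2). It is rederived in the Appendix because the expression printed in [3] omits the term in $\pi^2$, and because the derivation is needed again in Section V.

Call a *scale* a polynomially bounded sequence of positive rationals $s=s_N$, computable in time polynomial in $N$, such that $\kappa s_N$ has a limit $\tau\in(0,\infty]$. Finite $\tau$ is the double-scaling regime of [3], while fixed $\sigma$ gives $\tau=\infty$. For rational $\omega>0$, consider the class

$$\mathcal C(s,\omega)=\{\Sigma:\ s\preceq\Sigma\preceq s+\omega/\kappa\}.$$

**Proposition 3.** *Let $s$ be a scale with limit $\tau$, and let $\omega>1/\ell(\tau)$. There is $c>0$ such that it is NP-hard to approximate $\log Z(\Sigma)$ within $cN^2$ on $\mathcal C(s,\omega)$. This holds even for $\Sigma=s+(\omega/\kappa)P$, where $P$ is the orthogonal projector onto a space of diagonal matrices. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples (1) with error $c$ on $\mathcal C(s,\omega)$.*

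Thus a spectral width of order $1/N$ suffices for hardness. The next proposition shows that this order is correct at every scale.

**Proposition 4.** *There is an absolute constant $\omega_0>0$ with the following property. Fix $a>0$. If $\Sigma\preceq N^a$ and the spectrum of $\kappa\Sigma$ lies in an interval of length $\omega_0$, then $Z(\Sigma)$ can be computed with relative error $N^{-a}$, and (1) can be sampled with error $N^{-a}$, in time polynomial in $N$.*

When $\tau=\infty$, the constant in Proposition 3 is also correct. This follows from an asymptotic formula for the anisotropic normalising factor.

**Proposition 5.** *If $\kappa s\ge1$ and $0\preceq\kappa\Theta\preceq\omega$, then*

$$\left|\log\frac{F(s+\Theta)}{F(s)}-\log\mathbb E\,J(2\Theta^{1/2}G)^{1/2}\right|\le C_\omega N^2\left((\kappa s)^{-1/2}+N^{-1/3}\right).\tag{6}$$

*For any scale with $\tau=\infty$, it follows that $\log Z$ can be computed within $o(N^2)$ on $\mathcal C(s,\omega)$ in polynomial time if $\omega\le3/2$. This task is NP-hard if $\omega>3/2$.*

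The results are summarised below.

| Class | Polynomial time | NP-hard |
|---|---|---|
| $\kappa\Sigma\preceq b$ | $b\le3$ (relative error) | $b>3$ |
| $\mathcal C(s,\omega)$, $\tau<\infty$ | $\omega\le\omega_0$ or $\omega<3-\tau$ (relative error) | $\omega>1/\ell(\tau)$ |
| $\mathcal C(s,\omega)$, $\tau=\infty$ | $\omega\le3/2$ (free energy) | $\omega>3/2$ |

The curve $\omega=1/\ell(\tau)$ is therefore exact at both ends. It is natural to conjecture that it is the exact boundary for every $\tau$, but this is not proved here.

## IV. Consequences for learning applications

Classification, and the expectation step for mixtures, require the log-likelihood ratio of two distributions. At a common centre, this ratio is a difference of two values of $\log Z$. The proof of Proposition 3 uses only such differences, so they too are NP-hard to approximate. These are worst-case statements, and particular families of operators $\Sigma$ may be easier.

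A common compromise between isotropy and full generality is a factor model, in which $\Sigma-s$ has low rank. For such models, the threshold $3/2$ holds uniformly in the dispersion.

**Proposition 6.** *If $\Theta$ has rank $k$ and $0\preceq\kappa\Theta\preceq3/2$, then for every $s>0$,*

$$0\le\log F(s+\Theta)-\log F(s)\le C\,(N^{5/3}+k\log N).$$

For $k=o(N^2/\log N)$, the isotropic value of $F$ can thus be inserted in (2) without changing the limiting free energy. The hard instances of Proposition 3 have $k\le N$. Hence, at fixed $\sigma$ and unless $\mathrm{NP}=\mathrm{RP}$, no efficient method handles all such models at a larger width than this simple substitution does.

## V. Block-Toeplitz covariance matrices

The space of block-Toeplitz covariance matrices is a Riemannian product of rescaled copies of $\mathcal P_N^2$ and of a Siegel domain $\mathcal D_N^\beta$, with $\beta=1$ or $2$ [2], [3].

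For $\mathcal D_N^\beta$, the space $\mathfrak p$ consists of complex $N\times N$ matrices, symmetric if $\beta=1$, with scalar product $\Re\,\mathrm{tr}(uv^\dagger)$. The group $K$ acts by $v\mapsto UvV^\dagger$ with $U,V$ unitary, and $V=\bar U$ if $\beta=1$. The vector $r$ lists the singular values. The positive roots are $r_i\pm r_j$ for $i<j$, with multiplicity $\beta$, and $2r_i$, with multiplicity $1$ [3]. Consequently,

$$\kappa=2\beta(N-1)+4,\qquad\varrho_i=2\beta(N-i)+2,\qquad d=\beta N(N-1)+2N.$$

Gaussian distributions are defined by (1), with $v$ the Riemannian logarithm at the centre.

**Proposition 7.** *Propositions 1, 2, 3, 5 and 6 hold on $\mathcal D_N^1$ and $\mathcal D_N^2$, with the same function $\ell$ and the same thresholds $3$ and $3/2$.*

In particular, (5) gives the free energy of the "acosh-normal" ensembles. Their study was left open in [3], and their saddle-point equation appears in [11].

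## Appendix: Proofs of Propositions 1 to 7

### A. Preliminary lemmas

Write $J_p(v)=J(pv)^{1/p}$ for $p=1,2$, and let $\gamma_\Theta$ be the centred Gaussian law with covariance $\Theta$. Since $1\le\sinh x/x\le e^x$ for $x\ge0$,

$$0\le\log J_p(v)\le\langle\varrho,r(v)\rangle\le|\varrho||v|.\tag{7}$$

**Lemma 1.** *There is a random $\xi\in\mathfrak p$ such that $J(v)=\mathbb E\,e^{\langle v,\xi\rangle}$. Its law is even, $K$-invariant, and supported in the convex hull of $K\cdot\varrho$. In particular, $|\xi|\le|\varrho|$ and $\|\xi\|_{\rm op}\le2\kappa$.*

*Proof.* Let $A$ be a Haar unitary conjugate of $\mathrm{diag}((n+1)/2-i)_{i\le n}$. For a Hermitian $v$ with eigenvalues $r_i$, Harish-Chandra's formula [12] reads

$$\mathbb E\,e^{\mathrm{tr}(vA)}=\prod_{i<j}\frac{\sinh((r_i-r_j)/2)}{(r_i-r_j)/2}.\tag{8}$$

For $\beta=1$, take $\xi=\Re A$. For $\beta=2$, take $\xi=A+A'$, with $A'$ an independent copy. For $\beta=4$, take $n=2N$ and define $\xi$ by $\langle v,\xi\rangle=\mathrm{tr}(vA)$, where $v$ is written as a complex matrix with doubled eigenvalues.

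The invariances follow from uniqueness of Laplace transforms. Applying (7) to large multiples of $v$ gives $\langle v,\xi\rangle\le\langle\varrho,r(v)\rangle$ on the support of $\xi$. The right-hand side is the support function of $K\cdot\varrho$. ∎

Completing the square now gives

$$F(\Sigma)=\mathbb E\,e^{\langle\xi,\Sigma\xi\rangle/2},\qquad v\overset{\rm law}=\Sigma\xi+\Sigma^{1/2}G.\tag{9}$$

In the second identity, $v$ follows (1), the law of $\xi$ is tilted by $e^{\langle\xi,\Sigma\xi\rangle/2}$, and $G$ is independent of $\xi$.

Let $\mathbb E_s$ denote this tilted law when $\Sigma=s$, and put $u(w)=\log\mathbb E_se^{\langle w,\xi\rangle}$. Then $0\le u(w)\le|\varrho||w|$, and

$$\frac{F(s+\Theta)}{F(s)}=\mathbb E_s\,e^{\langle\xi,\Theta\xi\rangle/2}=\int e^{u}\,d\gamma_\Theta.\tag{10}$$

Also, $\log F(s)$ is convex and $\lambda(s)=\mathbb E_s|\xi|^2/d$. By irreducibility, $\xi$ has scalar covariance $\lambda(s)$ under $\mathbb E_s$.

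**Lemma 2.** *The function $p\kappa|v|^2/6-\log J_p(v)$ is convex and non-negative.*

*Proof.* The function $y^2-\log(1+y^2)$ is convex and non-negative. By the product formula for $\sinh$, so is $\varphi(x)=x^2/6-\log(\sinh x/x)$. The function in the lemma equals $p^{-1}\sum m_\alpha\varphi(p\alpha(r))$. A convex, Weyl-invariant function of $r$ defines a convex function of $v$, by Davis's theorem in the general form of [13]. ∎

**Lemma 3.** *If $v$ has density proportional to $J_p(v)e^{-|v|^2/2s}$, then $\mathbb E|r-s\varrho|^2\le sd$. Moreover,*

$$|\varrho|^2/d-1/s\le\lambda(s)\le|\varrho|^2/d.\tag{11}$$

*Proof.* The density of $r$ is proportional to $e^{-|r|^2/2s}J_p(r)\prod\alpha(r)^{m_\alpha}$, and vanishes on the walls of $\mathcal W$. Put $\mathcal L(x)=\coth x-1/x$, so that $\mathcal L(px)\le1\le\mathcal L(px)+1/x$ for $x>0$. Integration by parts along $\varrho$ in $\mathcal W$ gives

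$$s^{-1}\mathbb E\langle r,\varrho\rangle=\mathbb E\sum m_\alpha\left[\mathcal L(p\alpha(r))+1/\alpha(r)\right]\alpha(\varrho)\ge|\varrho|^2.$$

Integration by parts along $v$ in $\mathfrak p$ gives

$$s^{-1}\mathbb E|r|^2=d+\mathbb E\sum m_\alpha\mathcal L(p\alpha(r))\,\alpha(r)\le d+\mathbb E\langle r,\varrho\rangle.$$

Expanding $|r-s\varrho|^2$ proves the first claim.

The first inequality also implies $\mathbb E|r|^2\ge s^2|\varrho|^2$. For $p=1$, (9) gives $\mathbb E|r|^2=sd+s^2d\lambda(s)$, whence the lower bound in (11). The upper bound follows from Lemma 1. ∎

**Lemma 4.** *Let $H(w)=\log\int_Ke^{\langle w,U\cdot\varrho\rangle}dU$. Then*

$$H(w)-|w|\sqrt{d/s}\le u(w)\le H(w),\tag{12}$$

$$|H(w)-\log J_2(w)|\le CN^{2/3}(N+|w|^2).\tag{13}$$

Estimate (13) is a quantitative instance of the leading-order independence of spherical integrals from $\beta$ [14].

*Proof.* By invariance, $e^{u(w)}=\mathbb E_s\int_Ke^{\langle w,U\cdot\xi\rangle}dU$. The inner integral is a convex, invariant function of $\xi$, so it is at most $e^{H(w)}$. It is also at least $\exp(H(w)-|w||\varrho-r(\xi)|)$.

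Lemma 1 gives $|\xi|^2\le\langle\varrho,r(\xi)\rangle$. Hence $|\varrho-r(\xi)|^2\le|\varrho|^2-|\xi|^2$, whose mean is at most $d/s$ by (11). Jensen's inequality completes (12).

For (13), let $V=\prod\alpha(r)^{m_\alpha/2}$ and $S=\prod\sinh^{m_\alpha/2}(2\alpha(r))$, so that $J_2$ is proportional to $S/V$. On invariant functions, the Laplacian of $\mathfrak p$ is $\Delta f=V^{-1}\Delta_r(Vf)-fV^{-1}\Delta_rV$. The classical ground-state identities [15] are

$$\frac{\Delta_rS}S=|\varrho|^2+\sum\frac{m_\alpha(m_\alpha-2)|\alpha|^2}{\sinh^2(2\alpha(r))},\qquad\frac{\Delta_rV}V=\sum\frac{m_\alpha(m_\alpha-2)|\alpha|^2}{(2\alpha(r))^2}.$$

Since $\sinh^{-2}x-x^{-2}$ is bounded, $\Delta J_2/J_2=|\varrho|^2+O(N^2)$ uniformly. It follows that $\partial_\theta\log(J_2*\gamma_\theta)=|\varrho|^2/2+O(N^2)$. Therefore

$$\log J_2(w)+O(N^2\theta)=\log\frac{J_2*\gamma_\theta(w)}{J_2*\gamma_\theta(0)}=-\frac{|w|^2}{2\theta}+\log\mathbb E\int_Ke^{\langle w,U\cdot r\rangle/\theta}dU,$$

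where $r$ has the law of Lemma 3, with $p=2$ and $s=\theta$.

That law is $\theta^{-1}$-strongly log-concave. Gaussian concentration [16] and Lemma 3 yield

$$\log\mathbb E\,e^{|w||r-\theta\varrho|/\theta}\le|w|\sqrt{d/\theta}+|w|^2/2\theta.$$

Using this for the upper bound, and Jensen's inequality for the lower bound,

$$|H(w)-\log J_2(w)|\le CN^2\theta+|w|\sqrt{d/\theta}+|w|^2/2\theta.$$

Take $\theta=N^{-1/3}$. ∎

**Lemma 5.** *Let $P$ be an orthogonal projector of rank $k$, let $\delta=\omega/\kappa$, and put $\phi(w)=u(w)-|w|^2/2\delta$. With $w$ restricted to the range of $P$,*

$$\sup_w\phi(w)\le\log\frac{F(s+\delta P)}{F(s)}\le\max_{|w|\le\delta|\varrho|}\phi(w)+C_\omega(N+k\log N).$$

*Proof.* For such $w$,

$$\tfrac\delta2|P\xi|^2=\langle w,\xi\rangle-|w|^2/2\delta+|w-\delta P\xi|^2/2\delta.$$

Insert this in (10). Dropping the last term gives the lower bound. The vector $\delta P\xi$ lies in a $k$-dimensional ball of radius $\delta|\varrho|=O(\sqrt N)$, which has a $1$-net of cardinality $e^{O(k\log N)}$. At a nearest point of the net, the last term is $O(N)$. Summing over the net gives the upper bound. ∎

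### B. Proof of Proposition 1

Suppose $\kappa\Sigma\preceq3/p$, and let $f(x)=e^{-|x|^2/2}J_p(\Sigma^{1/2}x)$. By Lemma 2, $f$ is log-concave. By (7),

$$e^{-|x|^2/2}\le f(x)\le e^{-|x|^2/2+CN|x|}.$$

Thus (LC) applies with $R=O(N^2)$. The case $p=1$ proves (a). The case $p=2$ will serve for Proposition 5.

For (b), choose a rational $\tau\in(0,b-3]$. Since $\ell(\tau)>1/3$, Proposition 3 applies with $s=\tau/\kappa$ and $\omega=3$. ∎

### C. Proof of Proposition 2

The case $\tau=\infty$ follows from (3) and (11). Now let $s=\tau/\kappa$, with $\tau$ finite and fixed. For $\beta=2$, (8) and (9) give

$$F(s)=\mathbb E\,e^{s|A+A'|^2/2}=e^{sN(N^2-1)/12}\prod_{j=1}^{N-1}\left(\frac{\sinh(sj/2)}{sj/2}\right)^{N-j}.$$

Hence $(2/d)\log F(s)$ converges to

$$\frac\tau3+2\int_0^1(1-x)\log\frac{\sinh\tau x}{\tau x}\,dx=\int_0^\tau\ell .$$

Expanding $\log(1-e^{-2\tau x})$ and integrating term by term gives the expression in (5).

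For other $\beta$, write either integrand in (4) as $e^f$, with maximiser $r^*$. Differentiating along dilations, and using $x\coth x\le1+x$, gives $|r^*|^2/s\le d+|\varrho||r^*|$. Thus $|r^*|=O(\sqrt N)$. Moreover,

$$\log\int_{\mathcal W}e^f=f(r^*)+O(N\log N).\tag{14}$$

The upper bound follows from $f(r)\le f(r^*)-|r-r^*|^2/2s$. For the lower bound, integrate over $r^*+z$, with $z\in\mathcal W$ and $|z|\le1/N$. This set has volume $e^{-O(N\log N)}$. On it, no root decreases, and the quadratic term changes by $O(\sqrt N)$.

As in the scaling argument of [3], $f/\beta$ does not depend on $\beta$. So (14) transfers the limit to $\beta=1,4$. Finally, the functions $\tau\mapsto(2/d)\log F(\tau/\kappa)$ are convex and their limit is smooth. They and their derivatives therefore converge locally uniformly on $(0,\infty)$. ∎

### D. Proof of Proposition 3

Put $\delta=\omega/\kappa$ and $\lambda=\lambda(s)$. By Proposition 2, there is $\epsilon\in(0,1)$ such that $\delta\lambda\ge1+\epsilon$ for large $N$. Constants in this proof may depend on $\omega$, $\epsilon$ and the scale, but not on $N$.

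Let $N=2n$. For $x\in\mathbb R^n$, put $D(x)=\mathrm{diag}(x,-x)$. Vector norms are normalised, so that $\|x\|_p^p$ is the average of the $|x_i|^p$. Define

$$g(x)=\frac{\phi(D(x))}{\kappa N}=h(x)-\frac{\|x\|_2^2}{2\omega},\qquad h(x)=\frac{u(D(x))}{\kappa N}.$$

By Lemma 1, $h$ vanishes at zero, is invariant under signed permutations, and is $2$-Lipschitz for $\|\cdot\|_1$. For a subspace $E\subset\mathbb R^n$, let $P_E$ be the projector onto $D(E)$. Lemma 5 gives

$$\frac1{\kappa N}\log\frac{F(s+\delta P_E)}{F(s)}=\max_Eg+O\!\left(\frac{\log N}N\right).\tag{15}$$

**Step 1: there is a constant $g_0>0$ such that $\max g\ge g_0$ for large $N$.**

Let $\mathfrak q\subset\mathfrak p$ consist of the matrices whose two diagonal $n\times n$ blocks vanish. Its dimension is $d'=\beta n^2$. By the singular value decomposition, each of its elements is conjugate to some $D(x)$.

The average of $e^{\langle w,\xi\rangle}$ over the sphere of radius $R$ in $\mathfrak q$ is

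$$\sum_{j\ge0}\frac{(R^2|\xi_{\mathfrak q}|^2/4)^j}{j!\,(d'/2)_j},$$

where $\xi_{\mathfrak q}$ is the projection of $\xi$ and $(\cdot)_j$ is the rising factorial. Since $\mathbb E_s|\xi_{\mathfrak q}|^2=\lambda d'$, Jensen's inequality shows that the maximum of $e^u$ on this sphere is at least

$$\frac1{j!}\left(\frac{R^2\lambda d'}{2d'+4j}\right)^j$$

for every $j$. Choose $j=\lfloor\epsilon d'/4\rfloor$ and $R^2=(2+\epsilon)j/\lambda$. The bound is then at least $j^j/j!$. Thus some $w$ on the sphere satisfies

$$\phi(w)\ge j-O(\log N)-\frac{2+\epsilon}{2+2\epsilon}\,j.$$

The right-hand side is at least a positive constant times $N^2$, as required.

**Step 2: a hard problem about subspaces.**

Put $q(x)=\|x\|_1/\|x\|_2$, with $q(0)=0$. There is an absolute constant $\eta\in(0,1)$ such that, given a rational subspace $E\subset\mathbb R^{n_0}$, it is NP-hard to distinguish the following cases:

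- (Yes) $E$ contains a vector with all entries $\pm1$.
- (No) $q(z)\le1-\eta$ for all $z\in E$.

This is a weak form of the known hardness of the $2\to1$ norm (see [17]), and it has a short direct proof. By [18, Prop. 2.1.2], for some $\epsilon_0>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. This holds even when each variable occurs exactly five times.

Introduce one coordinate for each variable, and three coordinates $e_0,e_1,e_2$ for each clause. Then $n_0$ is at most four times the number of clauses. Define $E$ by requiring that all the $e_0$ be equal, and that

$$l_1+l_2+l_3=e_0+e_1+e_2$$

for each clause. Here $l_i$ is the coordinate of its $i$-th variable, with a minus sign if that variable is negated. A satisfying assignment, with true coded as $+1$, extends to a sign vector in $E$ with $e_0=1$.

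Conversely, let $z\in E$ have $\|z\|_2=1$ and $\|z\|_1>1-\eta$. Replacing $z$ by $-z$ if necessary, assume $e_0\ge0$. Since $\||z|-1\|_2^2<2\eta$, fewer than $18\eta n_0$ coordinates are at distance at least $1/3$ from $\{\pm1\}$. They affect a fraction less than $360\eta$ of the clause equations.

In every other clause equation, rounding to signs creates a discrepancy which is an even integer of modulus less than $2$, hence zero. The rounded literals then sum to at least $-1$, so the clause is satisfied. It suffices to take $\eta=\epsilon_0/360$.

**Step 3: a level of $q$ at which the optimum drops.**

The Lipschitz bound gives

$$g(x)\le2\|x\|_1-\|x\|_2^2/2\omega\le2\omega\,q(x)^2.\tag{16}$$

Let $M(\theta)=\max\{g(x):q(x)\le\theta\}$. This function is non-negative and non-decreasing, with $M(1)\ge g_0$ and $M(\theta)\le2\omega\theta^2$.

Put $\theta_i=(1-\eta/2)^i$, fix $i_0$ with $2\omega\theta_{i_0}^2\le g_0/2$, and set $c_1=g_0/(4i_0)$. By the pigeonhole principle, there is $i<i_0$, possibly depending on $N$, such that

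$$M(\theta_i)\ge M(\theta_{i+1})+2c_1.$$

Let $x^*$ attain $M(\theta_i)$. By (16), $c_1\le\|x^*\|_2\le4\omega$.

**Step 4: replacing $x^*$ by a member of a fixed finite list.**

Let $n=mn_0$. After a signed permutation, $x^*$ is non-negative and non-increasing. Cut it into $m$ consecutive blocks of length $n_0$, and replace the entries of each block by their root mean square. This preserves $\|x^*\|_2$.

The resulting error in $\|\cdot\|_1$ is at most $3\|x^*\|_2/\sqrt m$. Indeed, the first block contributes at most $2\|x^*\|_2/\sqrt m$, by the Cauchy–Schwarz inequality. Each other block contributes at most its oscillation divided by $m$, and these oscillations sum to at most $\sqrt m\|x^*\|_2$.

Round the $m$ block values down to multiples of $1/m$. The result $y$ belongs to the finite set

$$\mathcal Y=\{y\in(m^{-1}\mathbb Z)^m:\ \|y\|_2\le4\omega\}.$$

It satisfies $g(y\otimes\mathbf 1)\ge g(x^*)-O(m^{-1/2})$ and $q(y)\le\theta_i+O(m^{-1/2})$. Also, $\theta_{i+1}-(1-\eta)\theta_i\ge\eta\theta_{i_0}/2$. So $m$ can be fixed, independently of $n_0$, to ensure

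$$g(y\otimes\mathbf 1)\ge M(\theta_{i+1})+c_1,\qquad(1-\eta)\,q(y)\le\theta_{i+1}.\tag{17}$$

**Step 5: the reduction.**

Given $E\subset\mathbb R^{n_0}$ as in Step 2, with $n_0$ large, take $N=2mn_0$. For $y\in\mathcal Y$, let

$$T(y)=\max_{y\otimes\mathbb R\mathbf 1}g-\max_{y\otimes E}g.$$

In the Yes case, invariance of $g$ under sign changes gives $T(y)\le0$ for every $y$.

In the No case, take $y$ as in (17). Every $z\in E$ satisfies $q(y\otimes z)=q(y)q(z)\le\theta_{i+1}$. Hence $T(y)\ge c_1$.

By (15), $\kappa N\,T(y)$ is a difference of two values of $\log F$, up to $O(N\log N)$. The operators involved have rational entries of polynomial size, and the determinants in (2) are explicit. For small enough $c$, the two cases are therefore distinguished by $2|\mathcal Y|$ evaluations of $\log Z$ within $cN^2$.

**Step 6: sampling.**

Let $P$ be one of these projectors, and $0\le\theta\le\delta$. By (9), $\partial_\theta\log F(s+\theta P)$ is half the tilted mean of $|P\xi|^2$. It is non-decreasing in $\theta$ and lies in $[0,|\varrho|^2/2]$.

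If $v$ follows (1) with $\Sigma=s+\theta P$, then

$$\frac{Pv}{s+\theta}=P\xi+\frac{PG}{\sqrt{s+\theta}},$$

and the last term has mean norm $O(N)$. So the bounded statistic $\frac12\min\{|Pv|/(s+\theta),|\varrho|\}^2$ estimates the derivative with bias $O(N^{5/2})$.

Suppose a polynomial-time sampler has error $c$. Averaging this statistic at the nodes of a Riemann sum gives $\log[F(s+\delta P)/F(s)]$ within $O(cN^2)+o(N^2)$. For small $c$, Step 5 then implies $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

### E. Proof of Proposition 4

Write $\Sigma=s+\Theta$ with $0\preceq\kappa\Theta\preceq\omega_0\le1$, and put $\tau=\kappa s$. By Proposition 1(a), one may assume $\tau\ge1$. One may also assume $N$ is large, since bounded $N$ can be handled by quadrature. The plan is to show that the law $\pi$ of $v$ is exponentially close to a law with good isoperimetry.

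A union bound over a $1/4$-net of unit vectors provides an absolute constant $R\ge1$ such that, for any random $X\in\mathfrak p$,

$$\mathbb E\,e^{\langle x,X\rangle}\le e^{|x|^2/2\kappa}\ \text{ for all }x\quad\Longrightarrow\quad\mathbb P(\|X\|_{\rm op}>R)\le e^{-N}.\tag{18}$$

Let $L=2R+2$ and $\mathcal E=\{v:\|v\|_{\rm op}\le L\tau\}$.

**Step 1: small perturbations of the isotropic law.**

Put $c_0=1/(68L^2)$, and let $\Psi$ be a smooth function with

$$\|\nabla\Psi\|_{\rm op}\le c_0/s,\qquad\nabla^2\Psi\preceq c_0/(\kappa s^2).\tag{19}$$

Consider the law proportional to $\mathbf 1_{\mathcal E}\,e^{\Psi(v)-|v|^2/2s}J(v)\,dv$. Lift it by $v=U\cdot r$ to the product of the convex set $\mathcal W\cap\mathcal E$ and the group $K$. Give this product the metric $|\dot r|^2/s+\kappa|X|^2$, where $X=U^{-1}\dot U$.

The Ricci form of $K$ is $(\beta(N+2)/4-1)|X|^2$ [19, App. F], which is at least $\kappa|X|^2/2$. Since $\log\sinh$ is concave, the lifted law has Bakry–Émery curvature at least $1/2$ when $\Psi=0$.

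Along a geodesic of unit speed,

$$\dot v=U\cdot(\dot r+[X,r]),\qquad\ddot v=U\cdot(2[X,\dot r]+[X,[X,r]]).$$

As $\tau\ge1$, it follows that $|\dot v|\le3Ls\sqrt\kappa$, and that $\ddot v$ has trace norm at most $8Ls$. By (19), the second derivative of $\Psi$ along the geodesic is at most $(9L^2+8L)c_0\le1/4$. The perturbed law thus has curvature at least $1/4$.

Such a bound implies Gaussian concentration and Gaussian isoperimetry [16], [20]. Corners are handled by exhausting $\mathcal W\cap\mathcal E$ with smooth convex sets. Pushing forward by the $3Ls\sqrt\kappa$-Lipschitz map $(r,U)\mapsto v$ gives

$$\mathbb E\,e^{\langle x,v-\mathbb Ev\rangle}\le e^{C_1\kappa s^2|x|^2/2},\tag{20}$$

and a Cheeger constant at least $c/(s\sqrt\kappa)$, with $c$ and $C_1$ absolute.

**Step 2: removing the truncation.**

Let $\Pi$ be the law of $(w,v)$ proportional to $\gamma_\Theta(dw)\,e^{-|v-w|^2/2s}J(v)\,dv$. Its $v$-marginal is $\pi$, and its $w$-marginal is proportional to $e^u\gamma_\Theta$. Given $w$,

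$$v=w+s\xi+\sqrt s\,G,$$

where $\xi$ follows $\mathbb E_s$ tilted by $e^{\langle w,\xi\rangle}$, and $G$ is independent of $\xi$.

Let $B=\{\|w\|_{\rm op}\le c_0\}$ and fix $w\in B$. The symmetric event $\mathcal A=\{\|G\|_{\rm op}\le R\sqrt\kappa\}$ has probability at least $1-e^{-N}$, and implies $v\in\mathcal E$. Apply Jensen's inequality in $G$, and then (20) with $\Psi(v)=\langle w,v\rangle/s$. For all $x$,

$$e^{u(w+x)-u(w)}\le\mathbb E\big[e^{\langle x,v-w\rangle/s}\,\big|\,w,\mathcal A\big]\le2\,\mathbb E\big[e^{\langle x,v-w\rangle/s}\,\big|\,w,\mathcal E\big]\le2e^{\langle x,\mu(w)\rangle+C_1\kappa|x|^2/2}.$$

Here $\mu(w)=\mathbb E[v-w\,|\,w,\mathcal E]/s$ is odd in $w$. Define

$$\bar u(z)=\inf_{w\in B}\left[u(w)+\langle z-w,\mu(w)\rangle+C_1\kappa|z-w|^2/2\right].$$

Then $\bar u$ is even and $\bar u(z)-C_1\kappa|z|^2/2$ is concave. Moreover, $u\le\bar u+\log2$ everywhere, while $\bar u\le u$ on $B$.

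Choose $\omega_0=\min\{1/(2C_1),\,c_0^2/(2R^2)\}$. The law $\bar\Pi\propto e^{\bar u}\gamma_\Theta$ is even and $\kappa/(2\omega_0)$-strongly log-concave on the range of $\Theta$. Applying (18) to $w/\sqrt{2\omega_0}$ gives $\bar\Pi(B^c)\le e^{-N}$. Hence

$$\Pi(w\notin B)\le2\,\bar\Pi(B^c)/\bar\Pi(B)\le4e^{-N}.$$

So $\pi$ is within $5e^{-N}$, in total variation, of the law $\tilde\pi$ of $v$ conditioned on $w\in B$ and $v\in\mathcal E$. This law has the form considered in Step 1, with

$$\Psi(v)=\log\int_Be^{\langle v,w\rangle/s-|w|^2/2s}\,\gamma_\Theta(dw).$$

Here $s\nabla\Psi$ is a mean of points of $B$. Also, $s^2\nabla^2\Psi$ is the covariance of a $\kappa/\omega_0$-strongly log-concave law, so it is at most $\omega_0/\kappa$. Thus (19) holds, and $\tilde\pi$ has an inverse-polynomial Cheeger constant.

**Step 3: the algorithm.**

By (9), $\pi$ gives mass at least $1-e^{-N}$ to a ball $\mathcal B$ of polynomial radius. Its log-density has a polynomial Lipschitz constant near $\mathcal B$. Run the Metropolis ball walk with a sufficiently small inverse-polynomial step. Its transition laws from two points of $\mathcal B$ then overlap by at least $1/2$, whenever these points are within some inverse-polynomial distance $h_0$.

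Let $\pi(S)\le1/2$. Let $S_1\subset S\cap\mathcal B$ and $S_2\subset S^c\cap\mathcal B$ consist of the points from which the walk changes side with probability less than $1/4$. Let $S_3$ be the complement of $S_1\cup S_2$. By reversibility, the stationary flow out of $S$ is at least $(\pi(S_3)-e^{-N})/8$.

The sets $S_1$ and $S_2$ are $h_0$ apart. The Cheeger inequality for $\tilde\pi$ therefore gives

$$\pi(S_3)\ge\chi'\,(\pi(S)-\pi(S_3))-Ce^{-N},$$

with $\chi'\le1$ inverse-polynomial. So the flow of the lazy walk is at least $\chi(\pi(S)-e^{-N/2})$, for another inverse-polynomial $\chi$. By the theorem of Lovász and Simonovits [21], an initial law bounded by $M\pi$ leads after $n$ steps to an error at most

$$Me^{-N/2}+M(1-\chi^2/2)^n.$$

Finally, join $\kappa^{-1}$ to $s$, and then $s$ to $\Sigma$, by line segments. The estimates above hold along this path, with a common ball $\mathcal B$. Subdivide it into polynomially many steps, so that consecutive unnormalised densities have ratio in $[1/2,2]$ on $\mathcal B$.

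The starting point is covered by Proposition 1(a). Each law, restricted to $\mathcal B$, is an initial law for the next with bounded $M$, and the sampling errors add up. Each ratio of consecutive normalising factors is, up to a relative error $O(e^{-N})$, the mean of a variable in $[1/2,2]$. Polynomially many samples estimate the product of these ratios to the required accuracy. ∎

### F. Proof of Proposition 5

By (10), it is necessary to compare the means of $e^{u(w)}$ and $J_2(w)$, where $w=\Theta^{1/2}G$. Both functions lie between $1$ and $e^{C_\omega N|G|}$. Since $d=O(N^2)$, for $C'_\omega$ large enough the event $|G|>C'_\omega N$ contributes at most $1/2$ to either mean. Discarding it changes each logarithm by at most $\log2$.

On the remaining event, $|w|=O(\sqrt N)$, and Lemma 4 gives

$$|u(w)-\log J_2(w)|\le C_\omega\left(N^2(\kappa s)^{-1/2}+N^{5/3}\right).$$

This proves (6).

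If $\omega\le3/2$, the mean of $J_2(w)$ can be computed by the case $p=2$ of Appendix B. The factor $F(s)$ can be computed by applying (LC) to the two log-concave integrals in (4). Its hypotheses hold with polynomial $R$, using a ball centred at $\varrho$, because $s$ and $1/s$ are polynomially bounded.

If $\omega>3/2=1/\ell(\infty)$, Proposition 3 applies. ∎

### G. Proof of Proposition 6

The lower bound follows from (10). For the upper bound, $\Theta\preceq\delta P$, where $\delta=3/(2\kappa)$ and $P$ is the projector onto the range of $\Theta$. For $|w|\le\delta|\varrho|$, Lemmas 4 and 2 give

$$u(w)\le\log J_2(w)+CN^{5/3}\le\kappa|w|^2/3+CN^{5/3}.$$

Since $\kappa/3=1/(2\delta)$, the result follows from Lemma 5 and the monotonicity of (10) in $\Theta$. ∎

### H. Proof of Proposition 7

On $\mathcal D_N^\beta$, the action of $K$ is irreducible, $|\varrho|^2/(\kappa d)\to2/3$, and $\|\varrho\|_{\rm op}\le2\kappa$.

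For Lemma 1, apply Harish-Chandra's formula [12] to the compact dual group, $SU(2N)$ or $Sp(N)$, and to the orbit through the sum of its positive roots. The Laplace transform of this orbit is the product of $\sinh x/x$ over the pairs $\pm x$ of non-zero eigenvalues of $\mathrm{ad}\,v$. For $v\in\mathfrak p$, these are $\pm\alpha(r)$, with multiplicities $m_\alpha$. Restricting the random linear form to $\mathfrak p$ therefore gives $\xi$.

Lemmas 2 to 5 were written in terms of the roots, and are unchanged. In Appendix D, take $N=n$, $D(x)=\mathrm{diag}(x)$ and $\mathfrak q=\mathfrak p$. Appendices B, F and G then apply as they stand.

It remains to prove (5). This uses the reflection familiar from orthogonal and symplectic matrix models. Put $s=\tau/(2\beta N)$, so that $\kappa s\to\tau$. Estimate (14) still holds. Let $f$ be the log-integrand of the numerator in (4), and let $f_A$ be its counterpart for $\mathcal P_{2N}^2$ at the same $\tau$.

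By strict concavity and symmetry, the maximiser of $f_A$ has a spectrum symmetric about zero. On such spectra,

$$f(r)=\frac\beta4f_A(2r,-2r)+\left(1-\frac\beta2\right)\sum_i\log\sinh2r_i.$$

The last term changes the maximum by $O(N\log N)$. It is at most $O(N)$ at the maximiser of $f$, whose norm is $O(\sqrt N)$. In the other direction, start from the maximiser of the first term and add $1/N$ to every $r_i$. No root decreases, the quadratic term changes by $O(N)$, and the last term becomes at least $-O(N\log N)$.

The same argument applies to the denominator in (4). Hence $\log F(s)$ equals $\beta/4$ times its counterpart for $\mathcal P_{2N}^2$, up to $O(N\log N)$. Since $d\sim\beta N^2$, this proves (5). Convexity gives the limit of $\lambda(s)/\kappa$, as before. ∎
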